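# PIECEWISE LINEAR PENALTIES AND THE UNIVERSALITY OF THE LASSO

Claude

*Autonomous unpublished manuscript*

Rosset and Zhu [*Ann. Statist.* **35** (2007) 1012–1030] showed that a piecewise quadratic loss and a piecewise linear penalty give a piecewise linear solution path, and asked which of these methods are of statistical interest. We bound how much such a method can gain over the LASSO. For every penalty described by a linear program with $N$ inequalities, we construct a dictionary of nearly linear size on which the ordinary LASSO matches it up to logarithmic factors. For an arbitrary design, the LASSO attains the risk bound given by the penalty's degrees of freedom. For a Gaussian design, whatever the penalty estimates from $n$ observations, with any loss and oracle tuning, the LASSO estimates almost as accurately from $O(n\log^2(N+p))$ observations. For generalized LASSO penalties, including discrete total variation penalties, $O(n\log(N+p))$ observations suffice, and this order is exact.

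*Key words and phrases.* Analysis and synthesis, degrees of freedom, extended formulation, Gaussian width, generalized LASSO, total variation.

## 1. Introduction

Many estimators solve a problem of the form

$$
\hat\beta(\lambda)\in\arg\min_{\beta\in\mathbb R^p} L(y,X\beta)+\lambda J(\beta). \tag{1}
$$

Rosset and Zhu [13] identified a large toolbox for which the whole path $\hat\beta(\lambda)$ can be followed exactly: $L$ is piecewise quadratic and $J$ is piecewise linear. New piecewise linear penalties have been proposed ever since, each for a structure that the LASSO [16] seems to miss. Our subject is how much they can gain.

A *penalty* will be a convex function $J:\mathbb R^p\to[0,\infty]$ with $J(0)=0$ and polyhedral epigraph. We distinguish three families.

- **Dictionary penalties**, $J(\beta)=\min\{\sum_{j\le M}\omega_j|\alpha_j|:\sum_j\alpha_ju_j=\beta\}$ with $\omega_j\ge0$. With squared error loss, (1) is then the LASSO on the $M$ derived predictors $Xu_j$.
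- **Generalized LASSO penalties** [17], $J(\beta)=\|D\beta\|_1$, where $D$ has $N$ rows. These include total variation of any order on any graph.
- **Penalties of size $N$.** A polyhedron has size at most $N$ if it is a linear image of a set defined by $N$ linear inequalities and any number of equations. The size of a penalty is that of its epigraph. The $\ell_\infty$ norm, sorted $\ell_1$ norms, overlapping $\ell_1/\ell_\infty$ groups and linear shape constraints all have polynomial size.

Every piecewise linear norm is a dictionary penalty on the vertices of its unit ball. This is of little use, since there are usually exponentially many vertices. We ask for a *small* dictionary with the same *statistical* performance, and consider three questions.

1. Does one exist for prediction under an arbitrary design? It does, with $N$ penalized predictors and a logarithmic loss in the risk bound (Section 3).
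2. Can another loss, or a lucky point on the path, escape the comparison? Not for Gaussian designs. One dictionary, depending only on $J$, competes with every loss and every $\lambda$, signal by signal (Section 4).
3. Is the logarithm necessary? It is. The largest saving in sample size that a generalized LASSO can make over all LASSOs of polynomial size is of order exactly $\log(N+p)$ (Section 5).

The comparison of $\|D\beta\|_1$ with dictionary penalties is the "analysis versus synthesis" question of Elad, Milanfar and Rubinstein [7]. Exact conversions are small when $D$ has full row rank [7, 17], but can be exponentially large otherwise; see [12] for graphs. Statistical conversions are known in special cases, notably wavelet thresholding for total variation classes [4]. For symmetric polytopes with few facets and no auxiliary variables, linear estimators are nearly minimax [9]. The tradeoff between the size of a convex program and its sample size was raised in [3].

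Two geometric results are close to our method. Talagrand [15] showed that every bounded set lies in the convex hull of a sequence with comparable Gaussian width, but gave no bound on the length of the sequence. Fawzi [8] tested the slack factorization of Yannakakis [19] against a Gaussian linear form to show that the semidefinite cone has no small polyhedral approximation; see also [14]. We use a similar test to construct a dictionary for an arbitrary polytope.

## 2. The structure of piecewise linear constraint sets

Write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball and $P_V$ for projection onto a subspace $V$. Let $W$ be a standard Gaussian vector. Put $h_K(x)=\sup_{v\in K}\langle x,v\rangle$, and let $w(K)=\mathbb E h_K(W)$ be the Gaussian width. The letters $c,C$ denote positive constants, absolute unless arguments are shown. We often use the Gaussian Poincaré inequality $\operatorname{Var}f(W)\le\mathbb E\|\nabla f(W)\|^2$.

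Least squares over a closed convex set $K$ is the projection $\Pi_K$. Its degrees of freedom [6] at unit noise level are

$$
\mathrm{df}_K(\mu)=\mathbb E\langle W,\Pi_K(\mu+W)\rangle,\qquad \mathrm{df}(K)=\sup_{\mu\in K}\mathrm{df}_K(\mu).
$$

For $\mu\in K$, the error $e=\Pi_K(\mu+W)-\mu$ satisfies

$$
\|e\|^2\le\langle W,e\rangle. \tag{2}
$$

Thus $\mathrm{df}(K)$ bounds the risk. Conversely, the usual way of bounding the risk, through local widths or entropy integrals, also bounds the degrees of freedom.

**LEMMA 1.** *If $\mu\in K$, $\rho>0$ and $w((K-\mu)\cap\rho B)\le\rho^2$, then $\mathrm{df}_K(\mu)\le2\rho^2+1$.*

PROOF. Let $Y=h_{(K-\mu)\cap\rho B}(W)$. By convexity, $\langle W,e\rangle\le Y\max(1,\|e\|/\rho)$. If $\|e\|>\rho$, then (2) gives $\|e\|\le Y/\rho$. So $\langle W,e\rangle\le Y+Y^2/\rho^2$ in all cases. Now use $\mathbb EY\le\rho^2$ and $\operatorname{Var}Y\le\rho^2$. $\square$

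All our upper bounds come from the next theorem.

**THEOREM 2.** (a) *Let $K\subset\mathbb R^n$ be a polytope of size at most $N$ and diameter $\Delta$. There are a subspace $V$ with $\dim V\le2\,\mathrm{df}(K)+1$ and unit vectors $u_1,\dots,u_N$ such that*

$$
K\subset V+R\operatorname{conv}\{\pm u_1,\dots,\pm u_N\}, \tag{3}
$$

*where $R\le C(1+\mathrm{df}(K))\sqrt{\log(2+N+n+\Delta)}$.*

(b) *Let $K=\{X\beta:\|D\beta\|_1\le t\}$, where $t>0$ and $D$ has $N$ rows. Then* (3) *holds with $\dim V\le2\,\mathrm{df}_K(0)$ and $R=2(1+\mathrm{df}_K(0))$.*

PROOF. The vectors $u_i$ will come from regressing the Lagrange multipliers of the least squares problem on the noise.

*Step 1: a point with no bias.* Choose $\mu_0\in K$ with $\mathbb E\Pi_K(\mu_0+W)=\mu_0$. In (a) it exists by Brouwer's theorem, and in (b) we take $\mu_0=0$ by symmetry. Put

$$
e=\Pi_K(\mu_0+W)-\mu_0,\qquad \xi=W-e,\qquad d=\mathrm{df}_K(\mu_0).
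$$

The residual $\xi$ has mean zero and $\|\xi\|\le\|W\|$. It is normal to $K$ at $\mu_0+e$, so

$$
\mathbb Eh_K(\xi)=\mathbb E\langle\xi,\mu_0+e\rangle=\mathbb E\langle W-e,e\rangle\le d. \tag{4}
$$

*Step 2: the subspace.* The map $\Pi_K$ is 1-Lipschitz, and it is the gradient of the convex function

$$
\Phi(y)=\max_{v\in K}\{\langle y,v\rangle-\|v\|^2/2\}.
$$

By Gaussian integration by parts, $G=\mathbb E[We^\top]$ is the mean Hessian of $\Phi$ at $\mu_0+W$. Hence $G$ is symmetric, $0\preceq G\preceq I$ and $\operatorname{tr}G=d$.

Let $V_0$ be spanned by the eigenvectors of $G$ with eigenvalue above $1/2$, so $\dim V_0\le2d$. Let $V=V_0+\operatorname{span}(\mu_0)$. There is a matrix $T$ of operator norm at most 2 with $T(I-G)=P_{V_0^\perp}$. It therefore suffices to find $N$ vectors $m_i$ such that every $\theta\in K$ has a representation

$$
(I-G)(\theta-\mu_0)=\mathbb E[W\langle\xi,\theta-\mu_0\rangle]=\sum_i\alpha_im_i,\qquad \sum_i|\alpha_i|\,\|m_i\|\le R/2. \tag{5}
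$$

We then obtain $u_i$ by normalizing $Tm_i$, with an arbitrary choice if $Tm_i=0$.

*Step 3: part* (b). Linear programming duality gives a vector $b$ with $X^\top\xi=D^\top b$ and $t\|b\|_\infty=h_K(\xi)$. Here and below we take the multiplier of least norm, which is a measurable choice. Put $m_i=\mathbb E[b_iW]$. For $\theta=X\beta$, the identity in (5) holds with $\alpha=D\beta$.

Bessel's inequality gives $\|m_i\|^2\le\mathbb Eb_i^2$, so

$$
\sum_i|\alpha_i|\,\|m_i\|\le\big(\mathbb Eh_K(\xi)^2\big)^{1/2}.
$$

Now $0\le h_K(\xi)=\langle W,e\rangle-\|e\|^2\le\Phi(W)$. Also $\mathbb E\Phi(W)\le d$, and $\operatorname{Var}\Phi(W)\le\mathbb E\|e\|^2\le d$. The right side is therefore at most $d+1$.

*Step 4: part* (a). Write $K$ as the image of a polyhedron $\tilde K$ under a linear map $\pi$, where $\tilde K$ is defined by equations and affine inequalities $s_i\ge0$, $i\le N$. Duality gives $b_i=b_i(\xi)\ge0$ with

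$$
h_K(\xi)-\langle\xi,\pi z\rangle=\sum_ib_is_i(z)\qquad\text{for all }z\in\tilde K.
$$

The left side is at most $\Delta\|\xi\|$. So $b_i=0$ whenever $s_i$ is unbounded on $\tilde K$. Discard these indices and those with $s_i\equiv0$ on $\tilde K$, and scale the others so that $\max_{\tilde K}s_i=1$. Then $b_i\le\Delta\|W\|$.

For each $\theta\in K$, fix a preimage $z\in\tilde K$ and put $a_i(\theta)=s_i(z)\in[0,1]$. Taking expectations and using (4) and $\mathbb E\xi=0$, we get

$$
\sum_ia_i(\theta)\,\mathbb Eb_i\le d\qquad\text{for every }\theta\in K. \tag{6}
$$

The identity in (5) holds with $m_i=\mathbb E[b_iW]$ and $\alpha_i=a_i(\mu_0)-a_i(\theta)$. Since $b_i\ge0$, every unit vector $v$ and $\tau>0$ satisfy

$$
\langle m_i,v\rangle\le\tau\,\mathbb Eb_i+\mathbb E\big[b_i(\langle W,v\rangle-\tau)_+\big]\le\tau\,\mathbb Eb_i+\Delta\sqrt n\,e^{-\tau^2/4}.
$$

Take $\tau=4\sqrt{\log(2+N+n+\Delta)}$. Then (6), applied at $\theta$ and at $\mu_0$, gives $\sum_i|\alpha_i|\,\|m_i\|\le2\tau d+2$. $\square$

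## 3. Prediction under an arbitrary design

Let $X$ be any fixed $n\times p$ matrix and let $y=\mu+\sigma W$ with $\sigma>0$. In constrained form, (1) with squared error loss projects $y$ onto

$$
K=\{X\beta:J(\beta)\le t\},\qquad t>0.
$$

By (2), its risk on $K$ is at most $\sigma^2d$, where $d=\mathrm{df}(K/\sigma)$. We compare it with the LASSO fit $\tilde\mu=v+\sum_i\alpha_iu_i$ that minimizes

$$
\Big\|y-v-\sum_{i\le N}\alpha_iu_i\Big\|^2+\lambda\|\alpha\|_1\qquad\text{over }v\in V,\ \alpha\in\mathbb R^N.
$$

Here $V$ and the $u_i$ come from Theorem 2 applied to $K/\sigma$. They do not depend on $y$.

**THEOREM 3.** *Let $\lambda=8\sigma\sqrt{\log(2+N+n)}$. If $J$ has size at most $N$ and $K$ has finite diameter $\sigma\Delta$, then for every $\mu\in\mathbb R^n$,*

$$
\mathbb E\|\tilde\mu-\mu\|^2\le\operatorname{dist}(\mu,K)^2+C\sigma^2(1+d)\log(2+N+n+\Delta).
$$

*If $J(\beta)=\|D\beta\|_1$ with $N$ rows, then $K$ may be unbounded, and the logarithm may be replaced by $\sqrt{\log(2+N+n)}$.*

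PROOF. Scale to $\sigma=1$ and put $\tau=\lambda/2$. Let $\operatorname{pen}(f)$ be the least $\|\alpha\|_1$ with $f-\sum_i\alpha_iu_i\in V$. Take $f=\Pi_K(\mu)$, so $\operatorname{pen}(f)\le R$ by (3). The optimality condition for $\tilde\mu$ gives

$$
\|\tilde\mu-\mu\|^2+\|\tilde\mu-f\|^2\le\|f-\mu\|^2+2\langle W,\tilde\mu-f\rangle+2\tau\{\operatorname{pen}(f)-\operatorname{pen}(\tilde\mu)\}.
$$

Let $\mathcal E$ be the event that $|\langle u_i,P_{V^\perp}W\rangle|\le\tau$ for all $i$. Split $W=W_1+W_2$ with $W_1=\mathbf 1_{\mathcal E}P_{V^\perp}W$. Then

$$
\langle W_1,\tilde\mu-f\rangle\le\tau\{\operatorname{pen}(\tilde\mu)+\operatorname{pen}(f)\},\qquad 2\langle W_2,\tilde\mu-f\rangle\le\|W_2\|^2+\|\tilde\mu-f\|^2.
$$

Hence $\|\tilde\mu-\mu\|^2\le\|f-\mu\|^2+4\tau R+\|W_2\|^2$. Finally, by Cauchy–Schwarz,

$$
\mathbb E\|W_2\|^2\le\dim V+(n+1)\sqrt{2N}\,e^{-\tau^2/4}\le2d+2.\qquad\square
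$$

For example, the locally adaptive regression splines of [11], with knots at the data points, use a generalized LASSO penalty. By Lemma 1 and Theorem 3, any rate proved for them uniformly over $K$ by an entropy integral is attained, up to $\sqrt{\log n}$, by a LASSO with $O(n)$ predictors. The same holds for total variation of any order on any graph with $n$ nodes, with at most $O(n^2)$ predictors. No wavelet basis or eigenvalue condition is needed.

## 4. Estimation with an arbitrary loss

We now allow other losses, and compare methods one signal at a time. Let

$$
y=X\theta+\sigma z,\qquad\|\theta\|=1,\quad0\le\sigma\le1,
$$

where the entries of $X\in\mathbb R^{n\times p}$ and $z\in\mathbb R^n$ are independent $N(0,1)$.

Call a finite loss *admissible* if $L(y,y)\le L(y,f)$ for all $y,f$. Squared error, Huber's loss, the check loss and the $\ell_\infty$ loss are admissible. Convexity is not required.

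We say that $(L,J)$ *reaches $\theta$ within $\varepsilon$ from $n$ observations* if, with probability at least $1/2$, there is a $\lambda>0$ for which (1) has a solution and all solutions lie within distance $\varepsilon$ of $\theta$. Thus an oracle may choose $\lambda$.

### 4.1. Main result

**THEOREM 4.** *Let $J$ have size at most $N$. There is a dictionary of at most $C(N+p)\log(2p)$ unit vectors, depending only on $J$, with the following property. Suppose that, for some admissible $L$, the pair $(L,J)$ reaches $\theta$ within $\varepsilon\le1/2$ from $n$ observations. Then for each $\delta\in(0,1)$, the LASSO on this dictionary, with unit weights, reaches $\theta$ within $\varepsilon+\delta$ from any number*

$$
n'\ge C(\delta)\,n\log^2(2+N+p)
$$

*of observations. If $J(\beta)=\|D\beta\|_1$ with $N$ rows, the same holds with $\log$ in place of $\log^2$.*

The constant $C(\delta)$ is polynomial in $1/\delta$. The LASSO needs no oracle: the proof uses a nonrandom $\lambda$ that does not depend on $\theta$.

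We use three published facts. In the first two, $X$ is a standard Gaussian matrix with $n$ rows.

- **(F1)** For compact convex $T$, with probability at least $0.99$, the set $XT$ contains the centered ball of radius $w(T)-C_1\sqrt n\max_{v\in T}\|v\|$, when this radius is positive [18, Theorem 11.3.3].
- **(F2)** For bounded $T$, we have $\mathbb E\sup_{v\in T}\big|\|Xv\|-\sqrt n\|v\|\big|\le C\,\mathbb E\sup_{v\in T}|\langle W,v\rangle|$ [18, Theorem 9.1.1].
- **(F3)** There is a polytope $Z\subset\mathbb R^p$ of size at most $Cp$ with $B\subset Z\subset2B$ [1].

### 4.2. Removing the loss

Put $K_t=\{J\le t\}$ and $C_0=3+C_1/4$. Let $K(n)$ be the closure of the union of all $K_t$, $t\ge0$, that satisfy $w(K_t\cap\frac14B)<C_0\sqrt n$. These sets increase with $n$.

**PROPOSITION 5.** *If $K(n)$ is nonempty, it is either a level set $K_t$ with $t>0$ or the domain of $J$, and*

$$
w(K(n)\cap4B)\le16C_0\sqrt n.
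$$

*If $L$ is admissible and $(L,J)$ reaches $\theta$ within $\varepsilon\le1/2$ from $n$ observations, then $K(n)$ contains a point within $\varepsilon$ of $\theta$.*

PROOF. The function $t\mapsto w(K_t\cap\frac14B)$ is nondecreasing, and it is right continuous by compactness. So the levels defining $K(n)$ form an interval $[0,t^*)$, and $K(n)$ is the closure of $\{J<t^*\}$. If $0<t^*<\infty$, this closure is $K_{t^*}$, because $J(s\beta)\le sJ(\beta)$ for $0<s<1$. If $t^*=\infty$, it is the domain.

Monotone convergence gives $w(K(n)\cap\frac14B)\le C_0\sqrt n$. The width bound follows because $K(n)$ is convex and contains $0$.

The last assertion is clear if $t^*=\infty$. Otherwise $w(K_{t^*}\cap\frac14B)\ge C_0\sqrt n$. By (F1), with probability at least $0.99$, the image of this set under $X$ contains the ball of radius $3\sqrt n$. By Markov's inequality, $\|y\|\le3\sqrt n$ with probability at least $7/9$. Fix an outcome on which both events occur and the method succeeds, and let $\hat\beta$ be a solution at a successful $\lambda$.

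There is a $\beta'$ with

$$
X\beta'=y,\qquad J(\beta')\le t^*,\qquad\|\beta'\|\le1/4.
$$

It is at distance at least $3/4$ from $\theta$, so it is not a solution. Its loss is the smallest possible, which forces $J(\hat\beta)<J(\beta')\le t^*$. Thus $\hat\beta\in K(n)$. $\square$

In the other direction we need a standard type of bound; compare [3].

**LEMMA 6.** *Let $A\subset B$ be a symmetric polytope with gauge $J_A$. Let $R\ge1$, and suppose that $\theta$ is within $\varepsilon\le1$ of $RA$. For $\delta\in(0,1)$, squared error loss with penalty $J_A$ reaches $\theta$ within $\varepsilon+\delta$ from any $n\ge C(\delta)(1+R^2w(A)^2)$ observations.*

PROOF. Put $\eta=(\delta^2/18)^2$, $\lambda=n\eta/R$ and $\psi(\beta)=(\|\beta-\theta\|^2+\sigma^2)^{1/2}$. Apply (F2) to the matrix $[X,z]$ and the vectors $(\theta-\beta,\sigma)$. For $n\ge C\eta^{-4}(1+R^2w(A)^2)$, with probability at least $0.9$,

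$$
\big|n^{-1/2}\|y-X\beta\|-\psi(\beta)\big|\le\eta\qquad\text{whenever }J_A(\beta)\le9R/\eta.
$$

Solutions exist since $J_A$ is coercive. On this event $\|y\|^2\le9n$, so comparison with $0$ gives $J_A(\hat\beta)\le9R/\eta$ for every solution. Comparison with the point $\theta_0\in RA$ nearest to $\theta$ gives

$$
\|y-X\hat\beta\|^2\le\|y-X\theta_0\|^2+n\eta.
$$

Hence $\psi(\hat\beta)\le\psi(\theta_0)+3\sqrt\eta$. Squaring and using $\psi(\theta_0)\le\sqrt2$, we get $\|\hat\beta-\theta\|^2\le\varepsilon^2+18\sqrt\eta=\varepsilon^2+\delta^2$. $\square$

PROOF OF THEOREM 4. Let $\ell=\log(2+N+p)$. For each power of two $k<2p$ with $K(k)$ nonempty, we apply Theorem 2 to a set containing $\sqrt k\,(K(k)\cap2B)$.

- In the general case, use $K=\sqrt k\,(K(k)\cap2Z)$. It has size at most $N+Cp$ and diameter at most $8\sqrt k$. Also $\mathrm{df}(K)\le w(K)\le Ck$ by Proposition 5. So $\dim V\le Ck$ and $R\le Ck\sqrt\ell$.
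- For the generalized LASSO, use $K=\sqrt k\,K(k)$. This has the form required in Theorem 2(b), with $D$ replaced by $0$ if $K(k)=\mathbb R^p$. By Proposition 5 and convexity, $w(K\cap\rho B)\le4C_0\rho\sqrt k$ for $\rho\ge4\sqrt k$. Lemma 1 with $\rho=4C_0\sqrt k$ gives $\mathrm{df}_K(0)\le Ck$. So $\dim V\le Ck$ and $R\le Ck$.

For each $k$, put into the dictionary an orthonormal basis of $V$ and the normalized nonzero vectors $P_{V^\perp}u_i$. Add the $p$ coordinate vectors. The dictionary has the stated size, and its symmetric convex hull $A$ satisfies $w(A)\le C\sqrt\ell$.

Now let $\theta$ be reached from $n$ observations. If $n>p$, the coordinate vectors give $\theta\in\sqrt nA$. Otherwise choose a power of two $k\in[n,2n)$. By Proposition 5, $\theta$ is within $\varepsilon$ of some $\theta_0\in K(k)\cap2B$. Splitting $\theta_0$ along $V$ and $V^\perp$ gives

$$
J_A(\theta_0)\le2\sqrt{\dim V}+R/\sqrt k.
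$$

This is at most $C\sqrt{n\ell}$ in general, and at most $C\sqrt n$ for the generalized LASSO. Lemma 6 finishes the proof. $\square$

## 5. The logarithm cannot be removed

Our example uses Dirac combs, which are sparse in both the coordinate and the Fourier bases [5]. They were used as test signals for analysis penalties in [2].

Let $m=2^r$. Let $H$ be the symmetric orthogonal matrix with entries $(-1)^{x\cdot x'}/m$, indexed by $x,x'\in\mathbb F_2^{2r}$. A *comb* is a vector $m^{-1/2}\mathbf 1_S\in\mathbb R^{m^2}$, where $S$ is the graph of an affine map $\mathbb F_2^r\to\mathbb F_2^r$. Since $S$ is a coset of a subspace of half the dimension, both a comb and its image under $H$ have exactly $m$ nonzero entries, each of absolute value $m^{-1/2}$.

Put $p=m^{14}$, and split $\beta\in\mathbb R^p$ into $m^{12}$ blocks $\beta_b$ of length $m^2$. Let $\Theta$ consist of the vectors that are a comb in one block and zero elsewhere. Define

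$$
J^*(\beta)=\sum_b\big(\|\beta_b\|_1+\|H\beta_b\|_1\big).
$$

This is a generalized LASSO penalty with $N=2p$ rows.

**THEOREM 7.** (a) *For $\delta\in(0,1)$, squared error loss with penalty $J^*$ reaches every $\theta\in\Theta$ within $\delta$ from any $n\ge C(\delta)m$ observations.*

(b) *Let $a\ge1$. If an admissible loss and a dictionary penalty with $M\le p^a$ vectors reach every $\theta\in\Theta$ within $1/2$ from $n$ observations, then*

$$
n\ge c(a)\,m\log p.
$$

In (b), the dictionary and its weights are arbitrary and may be designed for $\Theta$. Some predictors may be unpenalized.

### 5.1. The upper bound

The unit $\ell_1$ ball in $\mathbb R^{m^2}$ has width of order $\sqrt{\log m}$. Intersecting it with its Fourier image removes the logarithm. We show this by repeated truncation, as in the construction of Kashin representations in [10]. The uncertainty principle assumed there fails here, precisely because of the combs, and we replace it with the Poincaré inequality.

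**LEMMA 8.** *The set $T=\{x:\|x\|_1\le1,\ \|Hx\|_1\le1\}$ has $w(T)\le13$.*

PROOF. Let $\phi_t$ be coordinatewise soft thresholding at level $t$. Define

$$
x_0=W,\qquad x_{j+1}=\phi_{t_j}\big(H\phi_{t_j}(x_j)\big),\qquad t_j=3\cdot2^{-j}.
$$

Since $h_T(x)\le\|x\|_\infty$ and $h_T(Hx)=h_T(x)$, we have $h_T(x_j)\le2t_j+h_T(x_{j+1})$.

Each $x_j$ is an odd, 1-Lipschitz, piecewise affine function of $W$. Almost everywhere, the Jacobian of $x_{j+1}$ is $U'HU$ times that of $x_j$. Here $U$ and $U'$ are diagonal 0–1 matrices, supported on the coordinates of $x_j$ and of $H\phi_{t_j}(x_j)$, respectively, that have absolute value at least $t_j$. Both have trace at most $\|x_j\|^2/t_j^2$. Therefore

$$
\|\nabla x_{j+1}\|_F^2\le\|U'HU\|_F^2\le\frac{\|x_j\|^4}{m^2t_j^4}.
$$

Let $\nu_j=\mathbb E\|x_j\|^2$. Apply the Poincaré inequality to each coordinate of $x_{j+1}$, which has mean zero, and then to $\|x_j\|^2$. This gives

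$$
\nu_{j+1}\le\frac{\mathbb E\|x_j\|^4}{m^2t_j^4}\le\frac{\nu_j^2+4\nu_j}{m^2t_j^4}.
$$

Since $5/81<1/16$, induction gives $\nu_j\le m^216^{-j}$ up to and including the first $j$ at which this bound is below 1. At that $j$ we have $\mathbb Eh_T(x_j)\le\sqrt{\nu_j}\le1$. Finally, $\sum_j2t_j\le12$. $\square$

PROOF OF THEOREM 7(a). Let $A=\{J^*\le2\sqrt m\}$, which contains $\Theta$. In each block,

$$
\|\beta_b\|^2\le\|H\beta_b\|_1\|H\beta_b\|_\infty\le\|H\beta_b\|_1\|\beta_b\|_1/m,
$$

so $A\subset B$. Thus $h_A(W)$ is a maximum over blocks of 1-Lipschitz functions of $W$. Each has mean at most $26\sqrt m$ by Lemma 8. Gaussian concentration gives

$$
w(A)\le26\sqrt m+\sqrt{24\log m}\le C\sqrt m.
$$

Apply Lemma 6 with $R=1$ and $\varepsilon=0$. $\square$

### 5.2. The lower bound

We first show that no fixed vector is strongly correlated with a random comb. In this subsection $\|\cdot\|_{L^q}$ denotes the norm of a random variable.

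**LEMMA 9.** *Let $S$ be the graph of a uniformly random affine map. For every $v\in\mathbb R^{m^2}$ and integer $1\le q\le2r/3$,*

$$
\|\langle v,\mathbf 1_S\rangle\|_{L^q}\le4\|v\|.
$$

PROOF. We may assume $v\ge0$ and $\|v\|\le1$. Any $k$ affinely independent points all lie in $S$ with probability at most $m^{-k}$. Indeed, if they can lie on a common graph, their first components are affinely independent, and the values of the random map there are independent and uniform.

Expand the $q$th power, and in each $q$-tuple of points choose a maximal affinely independent subfamily. The remaining points lie in its affine span. Hence

$$
\mathbb E\langle v,\mathbf 1_S\rangle^q\le\sum_{k=1}^q\binom qk\Big(\frac{\|v\|_1}{m}\Big)^k\zeta_k^{\,q-k}, \tag{7}
$$

where $\zeta_k$ is the largest sum of entries of $v$ over an affine subspace with $2^{k-1}$ points.

If all entries of $v$ are at most $2^{-q}$, then $\zeta_k\le1$ and $\|v\|_1\le m$. So (7) is at most $2^q$.

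If all nonzero entries exceed $2^{-q}$, then $\|v\|_1\le2^q$ and $\zeta_k\le2^{k/2}$. The $k$th term is at most $\binom qk(2^{3q/2}/m)^k\le\binom qk$, so (7) is again at most $2^q$.

A general $v$ is a sum of one vector of each type. $\square$

PROOF OF THEOREM 7(b). By decreasing $c(a)$, we may assume that $m$ is large in terms of $a$.

Consider the set $K(n)$ of the dictionary penalty. By Proposition 5, it is the closure of an increasing union of polytopes of the form $\operatorname{conv}\{\pm v_1,\dots,\pm v_M\}$, where the $v_j$ are multiples of the dictionary vectors. Since $\Theta$ is finite, one of these polytopes, say $K$, satisfies

$$
\operatorname{dist}(\theta,K)\le3/4\quad\text{for all }\theta\in\Theta,\qquad w(K\cap B)\le C\sqrt n. \tag{8}
$$

It suffices to prove $w(K\cap B)\ge c(a)\sqrt{m\log m}$. We will show that $K$ extends far in many orthogonal directions, and then average these directions to obtain a short vector correlated with $W$.

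*Step 1: very long directions are few.* We may assume that there is a subspace $V$ with

$$
\dim V<m^2,\qquad K\subset V+m^2B. \tag{9}
$$

This is trivial if $K$ spans fewer than $m^2$ dimensions. Otherwise, choose $m^2$ points $x_i\in K$ spanning a parallelepiped of maximal volume. By maximality, no point of $K$ is farther than $x_i$ from the span of the other chosen points. So if (9) fails, each $x_i$ is at distance more than $m^2$ from that span, and

$$
\Big\|\sum_i\alpha_ix_i\Big\|\ge m^2\|\alpha\|_\infty\ge\|\alpha\|_1\qquad\text{for all }\alpha.
$$

Then $K$ contains a unit ball of dimension $m^2$. This gives $w(K\cap B)\ge cm$, which is enough.

*Step 2: moderately long directions are many.* Let $\theta$ be uniform on $\Theta$, and put $q=\lfloor2r/3\rfloor\ge r/2$. Conditioning on the block and using Lemma 9, we have for every $v$

$$
\|\langle v,\theta\rangle\|_{L^q}\le4m^{-1/2}\|v\|,\qquad \mathbb E\langle v,\theta\rangle^2\le16m^{-13}\|v\|^2.
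$$

Let $F$ be any subspace of dimension at most $2m^{12}$. Then $\mathbb E\|P_F\theta\|^2\le32/m\le1/8$. By (8), $h_K(P_{F^\perp}\theta)\ge1/4-\|P_F\theta\|^2$. Consequently,

$$
\frac18\le\mathbb E\max_j|\langle P_{F^\perp}v_j,\theta\rangle|\le4M^{1/q}m^{-1/2}\max_j\operatorname{dist}(v_j,F).
$$

Since $M^{1/q}\le2^{28a}$, some $v_j$ is at distance at least $\rho=2^{-28a-5}\sqrt m$ from $F$.

Start with $F=V$ and repeatedly adjoin such a point. Gram–Schmidt then produces $m^{12}$ orthonormal vectors in $V^\perp$, each having inner product at least $\rho$ with a point of $K$. Arrange them in $Q=m^{11}$ groups of $m$. We obtain orthonormal $e_{gj}\in V^\perp$ and points $v_{gj}\in K$ with

$$
\langle v_{gj},e_{gj}\rangle\ge\rho\qquad(g\le Q,\ j\le m).
$$

*Step 3: select a point in each group.* Put $\gamma_{gj}=\langle W,e_{gj}\rangle$ and $W_g=\sum_j\gamma_{gj}e_{gj}$. Let $\kappa_g$ maximize $\langle W_g,\cdot\rangle$ over the points $\pm v_{gj}$, $j\le m$, with ties resolved by the smallest $j$. The $\kappa_g$ are independent and symmetrically distributed. Write $\kappa_g^\perp=P_{V^\perp}\kappa_g$, so $\|\kappa_g^\perp\|\le m^2$ by (9).

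One candidate for $\kappa_g$ is $\operatorname{sign}(\gamma_{gj})v_{gj}$, where $j$ maximizes $|\gamma_{gj}|$. Its cross terms with the other $\gamma_{gj'}$ have mean zero, by symmetry of their signs. Also $W-W_g$ is independent of $\kappa_g$. Hence

$$
\mathbb E\langle W,\kappa_g^\perp\rangle=\mathbb E\langle W_g,\kappa_g\rangle\ge\rho\,\mathbb E\max_j|\gamma_{gj}|\ge c\rho\sqrt{\log m}. \tag{10}
$$

*Step 4: cancel the components in $V$.* Let $\Lambda$ be the orthogonal projector of $\mathbb R^Q$ onto the row space of the matrix with columns $P_V\kappa_g$. Changing the sign of $\kappa_g$ changes the sign of the off-diagonal entries in row $g$ of $\Lambda$. These entries therefore have mean zero, and

$$
\mathbb E\|\Lambda\mathbf 1\|^2=\mathbb E\operatorname{tr}\Lambda\le m^2.
$$

Put $\alpha=\mathbf 1-\Lambda\mathbf 1$ and $\kappa=Q^{-1}\sum_g\alpha_g\kappa_g$. Since $\|\alpha\|_1\le\sqrt Q\|\alpha\|\le Q$, we have $\kappa\in K$. By construction $P_V\kappa=0$. Thus $\kappa=\kappa'-\kappa''$, where

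$$
\kappa'=\frac1Q\sum_g\kappa_g^\perp,\qquad \kappa''=\frac1Q\sum_g(\Lambda\mathbf 1)_g\,\kappa_g^\perp.
$$

Independence gives $\mathbb E\|\kappa'\|^2\le m^4/Q$, and Cauchy–Schwarz gives $\mathbb E\|\kappa''\|^2\le m^6/Q$. Hence $\mathbb P(\|\kappa\|>1)\le4m^{-5}$.

Let $Y=\max_{g,j}|\langle W,P_{V^\perp}v_{gj}\rangle|$, so that $\mathbb EY^2\le Cm^4\log m$. We have $|\langle W,\kappa\rangle|\le Y$ and $|\langle W,\kappa''\rangle|\le Y\|\Lambda\mathbf 1\|/\sqrt Q$. By (10) and Cauchy–Schwarz,

$$
\begin{aligned}
w(K\cap B)&\ge\mathbb E\big[\langle W,\kappa\rangle\mathbf 1\{\|\kappa\|\le1\}\big]\\
&\ge c\rho\sqrt{\log m}-Cm^2\sqrt{\log m}\,\big(m^{-9/2}+m^{-5/2}\big)\\
&\ge c(a)\sqrt{m\log m}.
\end{aligned}
$$

Together with (8) and $\log p=14\log m$, this proves the theorem. $\square$

## 6. Conclusion

Our results locate the statistical content of the piecewise linear toolbox.

- **Piecewise linear regularization is sparse regression in a hidden dictionary.** The dictionary is small, and it is obtained by regressing Lagrange multipliers on noise. In the model of Section 4, a signal that a penalty can estimate is close to a combination of dictionary vectors with small $\ell_1$ norm, whatever loss is used.
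- **Richer penalties still gain something.** At fixed accuracy, a generalized LASSO can save a factor of order $\log(N+p)$ in sample size over every LASSO of polynomial size. By Theorem 4 it can never save more.

Three questions remain open. For general penalties of size $N$, we have placed the largest saving between $\log(N+p)$ and $\log^2(N+p)$, but have not determined its order. Theorem 4 concerns fixed relative accuracy and does not address exact recovery. Finally, Theorem 3 is stated in terms of degrees of freedom, which can exceed the risk of least squares, and we do not know whether the risk can replace them.
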